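# Dimension–Margin Rates for Hierarchical Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions a dual encoder needs in order to retrieve the ancestors of every node of a tree with margin $\gamma$. For a tree with $n$ nodes and height $h$, put
$$a=1+\frac{\log n}{\log(1/\gamma)},\qquad b=1+\frac{\log h}{\log(1/\gamma)}.$$
For every tree, and every margin below a fixed inverse polynomial in $\min\{h,\log n\}$, we prove that the least dimension lies between $\Omega(a+b^2)$ and $O(ab^2)$. The optimal dimension is therefore $\Theta(a)$, the packing bound, whenever the height is polynomial in $1/\gamma$. This condition on the height is best possible, because a path needs the square of the packing bound. We also obtain, for every tree, margin $n^{-\varepsilon}$ in a dimension independent of $n$. That dimension is $\Theta(1/\varepsilon)$ when $h=n^{o(1)}$. For the deepest trees we locate it only between $\varepsilon^{-2}$ and $\varepsilon^{-3}$.

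## 1 Introduction

Many retrieval tasks are organized by a hierarchy: product catalogues, lexical databases and advertising keywords are examples. A query should match its own category and every more general one. The usual system is a dual encoder, which maps queries and documents to vectors and scores a pair by an inner product. Its dimension controls the cost of search, and its margin controls its tolerance to noise and rounding.

The two ends of the trade-off between these quantities are understood. Random embeddings give large margins in dimension $O(h\log n)$ (You et al., 2025), and the best margin $m$ of any relevance matrix is nearly attained in dimension $O(m^{-2}\log n)$ (Bangachev et al., 2026). At the other end, three dimensions suffice for every tree (Gokhale et al., 2026), but $n$ distinct vectors in three dimensions force a polynomially small margin. In general, packing gives $d\gtrsim\log n/\log(1/\gamma)$. These results leave two questions open. Can every tree reach margin $n^{-\varepsilon}$ in a dimension that depends only on $\varepsilon$? Is packing the only obstruction?

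The answer to the first question is yes. The answer to the second is yes up to height polynomial in $1/\gamma$, and no beyond that height.

**Contributions.**

- **A lower bound from depth.** Every hierarchy of height $h$ needs dimension $\Omega\big((\log h/\log(1/\gamma))^2\big)$.
- **Comparison in bounded dimension.** The order on $n$ elements can be realized with margin $n^{-\varepsilon}$ in dimension $O(\varepsilon^{-3})$.
- **Optimality.** Every tree embeds in dimension $O(ab^2)$, which is optimal when $h\le\mathrm{poly}(1/\gamma)$. For the complete binary tree, inverse-polylogarithmic margin is attained in dimension $\Theta(\log n/\log\log n)$, where the earlier bounds give $O(\log^2 n)$.

**Organization.** Section 2 sets up the model. Section 3 proves the lower bounds. Section 4 embeds a linear order, and Section 5 treats all trees. Section 6 discusses earlier work and the remaining gap.

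## 2 Model and Setup

Let $T$ be a rooted tree with $n\ge2$ nodes. Its height $h$ is the number of nodes on a longest root-to-leaf path. Write $x\preceq y$ if $x$ lies on the path from the root to $y$, including $x=y$. We call this path the root path of $y$.

**Definition 1 (Retrieval embedding).** An embedding of $T$ with margin $\gamma>0$ assigns unit vectors $u_y,v_x\in\mathbb R^d$ to the nodes so that
$$\langle u_y,v_x\rangle\ge\gamma\ \text{ if }x\preceq y,\qquad \langle u_y,v_x\rangle\le-\gamma\ \text{ otherwise}.$$
We write $d(T,\gamma)$ for the least such $d$.

This is the margin model of Bangachev et al. (2026), applied to the ancestor relation. A query-dependent threshold can be absorbed by adding one dimension and halving the margin. Our bounds therefore also cover retrieval by ranking with a score gap.

**Definition 2 (Factorization).** A $(d,M)$-factorization of a real matrix $F$ is a representation $F(s,t)=\langle\xi_s,\zeta_t\rangle$ in $\mathbb R^d$ with $\max_s\|\xi_s\|\cdot\max_t\|\zeta_t\|\le M$. The factorization norm $\nu(F)$, usually called $\gamma_2$, is the least such $M$ over all $d$.

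We use four elementary facts.

- All entries of $F$ have absolute value at most $M$.
- After rescaling, all vectors have squared norm at most $M$.
- By concatenating rescaled vectors, both $d$ and $M$ add when matrices are added.
- Two extra coordinates, one for each side, make all squared norms exactly $M$ without changing $F$.

In particular, suppose that $F(y,x)\ge1$ for $x\preceq y$ and $F(y,x)\le-1$ otherwise. Then a $(d,M)$-factorization of $F$ gives $d(T,1/M)\le d+2$.

**Remark on the range of margins.** We call $\gamma$ *admissible* for $T$ if
$$\gamma\le c_0\min\{h,\log n\}^{-12},$$
where $c_0>0$ is a small absolute constant. A restriction of this form is necessary. The complete binary tree, for which $h\approx\log n$, has no embedding with margin above $1/\sqrt{h-1}$ in any dimension (Appendix A).

**Conventions.** Logarithms are binary unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. We have not optimized constants or the exponent $12$.

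## 3 Dimension Lower Bounds

We start with the standard packing bound.

**Lemma 3 (Packing).** An embedding in $\mathbb R^d$ with margin $\gamma$ satisfies $n\le(1+1/\gamma)^d$.

*Proof.* For $y\ne y'$, some node is an ancestor of exactly one of them. Hence $\|u_y-u_{y'}\|\ge2\gamma$. The open balls of radius $\gamma$ about the query vectors are disjoint and lie in a ball of radius $1+\gamma$. ∎

Packing loses a factor $2^{O(d)}$ in the number of nodes each time the scale is halved. Along a path, we show that a factor $2^{O(\sqrt d)}$ is enough to halve the factorization norm. The proof has three steps:

1. The order forces a large rectangle on which scores are small (Lemma 6).
2. Recursion turns such rectangles into one distribution on indices under which scores are small (Lemma 7).
3. Low rank converts small scores into a small factorization norm (Lemma 8).

**Definition 4 (Ordered matrix).** A real matrix $G$ indexed by a finite, nonempty, linearly ordered set is *ordered* if $G=-G^\top$ and $G(s,t)\ge0$ for $s>t$.

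Passing to a principal submatrix preserves this property and increases neither the rank nor $\nu$.

**Lemma 5.** If $G$ is ordered on $\{1,\dots,N\}$, then
$$\sum_{s>t}\frac{G(s,t)}{s-t}\le\frac\pi2N\nu(G).$$

*Proof.* Hilbert's inequality states that the matrix with entries $1/(s-t)$ off the diagonal and zeros on it has operator norm at most $\pi$ (see Montgomery and Vaughan, 1974). Write $G(s,t)=\langle\xi_s,\zeta_t\rangle$ with squared norms at most $\nu(G)$. Applying the inequality in each coordinate and then Cauchy–Schwarz gives
$$\sum_{s\ne t}\frac{G(s,t)}{s-t}\le\pi\Big(\sum_s\|\xi_s\|^2\Big)^{1/2}\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2}\le\pi N\nu(G).$$
The pairs $(s,t)$ and $(t,s)$ contribute equally. ∎

**Lemma 6 (A rectangle with small entries).** Let $G$ be ordered on $N$ indices, with $\nu(G)\le1$. Let $m\ge1$ be an integer with $N\ge2^{16m}$. There are index sets $A,B$, each of size at least $2^{-21m}N$, such that the mean of $G^2$ over $A\times B$ is at most $8/m^2$. Here and below $G^2$ is the entrywise square.

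*Proof.* **Small mean.** Keep $N'\ge N/2$ indices, where $2^{16m}$ divides $N'$, and renumber them consecutively. Bisect this interval recursively to depth $16m$.

At depth $j$ there are $2^{j-1}$ pairs of sibling intervals of length $\ell=N'2^{-j}$. Each pair gives a rectangle $I\times I'$, with $I$ to the right of $I'$. On it we have $0\le G\le1$ and $0<s-t<2\ell$. These rectangles are disjoint across all depths.

Let $\theta$ be the smallest mean of $G$ on any of them. Each depth contributes at least $2^{j-1}\ell^2\theta/(2\ell)=N'\theta/4$ to the sum in Lemma 5. Thus $4m\theta\le\pi/2$, and so $\theta\le1/(2m)$. Fix a rectangle $I\times I'$ with this mean. Its sides have size at least $2^{-16m-1}N$.

**Small mean square.** We use the hyperplane rounding of Rothvoss (2014). Write $G(s,t)=\langle\xi_s,\zeta_t\rangle$ with unit vectors. Draw independent standard Gaussian vectors $g_1,\dots,g_m$ and set
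$$A=\{s\in I:\langle g_i,\xi_s\rangle>0\ \forall i\},\qquad B=\{t\in I':\langle g_i,\zeta_t\rangle<0\ \forall i\}.$$
A pair with $G(s,t)=z\in[0,1]$ lies in $A\times B$ with probability
$$\Big(\frac{\arccos z}{2\pi}\Big)^m=4^{-m}w(z),\qquad w(z)=\Big(1-\frac2\pi\arcsin z\Big)^m.$$
Since $z\le\arcsin z\le\pi z/2$, we have $1-mz\le w(z)\le e^{-2mz/\pi}$. Define
$$X=\frac{4^m|A||B|}{|I||I'|},\qquad Y=\frac{4^m}{|I||I'|}\sum_{A\times B}G^2.$$
Then
$$\mathbb EX\ge1-m\theta\ge\frac12,\qquad \mathbb EY\le\max_{z\ge0}z^2e^{-2mz/\pi}=\Big(\frac{\pi}{em}\Big)^2\le\frac2{m^2}.$$
Some outcome therefore satisfies $X-m^2Y/8\ge1/4$. For this outcome the mean of $G^2$ is $Y/X\le8/m^2$. Also $X\ge1/4$, so $|A|$ and $|B|$ are at least $4^{-m-1}2^{-16m-1}N\ge2^{-21m}N$. ∎

The rows and columns of this rectangle are different sets, so it no longer contains an order. The next lemma restores a common index set. The accuracy it requires relaxes geometrically down the recursion, so the first step dominates the total loss.

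**Lemma 7 (A distribution with small entries).** Let $G$ be ordered on $N$ indices, with $\nu(G)\le1$. For every $\delta>0$ there is a probability distribution $\mu$ on the indices with
$$\mathbb E_{\mu\times\mu}G^2\le\delta^2,\qquad \max_s\mu(s)\le\frac{2^{1100/\delta}}N.$$

*Proof.* We induct on the least integer $j\ge0$ with $(5/4)^j\delta\ge1$, for all matrices at once. If $\delta\ge1$, the uniform distribution works.

Let $\delta<1$ and $m=\lceil9/\delta\rceil\le10/\delta$. If $N<2^{16m}$, a point mass works, because $G$ has zero diagonal. Otherwise take $A,B$ from Lemma 6.

Let $A'\subseteq A$ consist of the rows whose mean of $G^2$ over $B$ is at most $16/m^2$. Markov's inequality gives $|A'|\ge|A|/2$. Apply the induction hypothesis on $A'$ with parameter $5\delta/4$, obtaining $\mu_1$.

Let $B'\subseteq B$ consist of the columns $t$ with $\mathbb E_{s\sim\mu_1}G(s,t)^2\le32/m^2$. The mean of this quantity over $B$ is at most $16/m^2$, so $|B'|\ge|B|/2$. Apply the induction hypothesis on $B'$ with parameter $5\delta/4$, obtaining $\mu_2$.

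Set $\mu=(\mu_1+\mu_2)/2$. Since $G^2$ is symmetric,
$$\mathbb E_{\mu\times\mu}G^2\le\frac12\Big(\frac{5\delta}4\Big)^2+\frac12\cdot\frac{32}{m^2}\le\Big(\frac{25}{32}+\frac{16}{81}\Big)\delta^2\le\delta^2.$$
Both $A'$ and $B'$ have size at least $2^{-21m-1}N\ge2^{-211/\delta}N$. Hence $\max_s\mu(s)\le2^{(880+211)/\delta}/N$. ∎

**Lemma 8 (Halving the norm).** Let $G$ be ordered on $N$ indices, with rank at most $r$ and $\nu(G)\le\Gamma$, where $r\ge1$ and $\Gamma>0$. Then $G$ has a principal submatrix $G'$ on at least $2^{-9000\sqrt r}N$ indices with $\nu(G')\le\Gamma/2$.

*Proof.* Rescale so that $\Gamma=1$, and apply Lemma 7 with $\delta=1/(8\sqrt r)$. The matrix with entries $\sqrt{\mu(s)}\,G(s,t)\sqrt{\mu(t)}$ has rank at most $r$ and Frobenius norm at most $\delta$. Its singular values therefore sum to at most $1/8$.

Write its singular value decomposition as $(U\Sigma^{1/2})(V\Sigma^{1/2})^\top$, and divide row $s$ of each factor by $\sqrt{\mu(s)}$. On the support of $\mu$ this gives
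$$G(s,t)=\langle\xi_s,\zeta_t\rangle,\qquad \mathbb E_\mu\|\xi_s\|^2=\mathbb E_\mu\|\zeta_s\|^2\le\tfrac18.$$
By Markov's inequality, the indices with both $\|\xi_s\|^2\le1/2$ and $\|\zeta_s\|^2\le1/2$ have total mass at least $1/2$. There are thus at least $2^{-8800\sqrt r-1}N$ of them. ∎

**Theorem 9 (Lower bound from depth).** If a tree of height $h$ has an embedding in $\mathbb R^d$ with margin $\gamma$, then
$$\log h\le C\sqrt d\,\log\Big(2+\frac1{\gamma\sqrt d}\Big).$$
In particular, $d\ge c\,(\log h/\log(1/\gamma))^2$ for $\gamma\le1/2$.

*Proof.* Number a longest path $1,\dots,h$, starting at the root, and put
$$G(s,t)=\frac{\langle u_s,v_t\rangle-\langle u_t,v_s\rangle}{2\gamma}.$$
This matrix is ordered, has rank at most $r=2d$, and has $\nu(G)\le1/\gamma$. Moreover, $G(s,t)\ge1$ for $s>t$.

Apply Lemma 8 repeatedly until the norm is at most $\sqrt r$. This takes $i\le1+\log(1+1/(\gamma\sqrt r))$ steps and leaves $N\ge2^{-9000i\sqrt r}h$ indices. Renumber them consecutively. The entries below the diagonal are still at least $1$, so Lemma 5 gives
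$$N(\ln N-1)\le\sum_{j=1}^N\frac{N-j}j\le\frac\pi2N\sqrt r.$$
Hence $\log h\le9000i\sqrt r+\log N\le C(i+1)\sqrt r$. ∎

**Beyond trees.** The proof uses only one chain. It applies equally to reachability in any directed acyclic graph containing a directed path on $h$ nodes.

## 4 Comparison in Bounded Dimension

To compare two long numbers, one can give each digit its own coordinates and use decreasing weights. The dimension then grows with the number of digits. We instead put all digits in the same coordinates. This creates interference between the leading digits of one number and the trailing digits of the other. Wherever the leading digits agree, however, the interference is a function of a single number, so two extra coordinates can cancel it.

We begin with a known embedding of one digit.

**Lemma 10 (One digit).** For each integer $k\ge1$ there are vectors $f_\sigma,g_\sigma$, indexed by $0\le\sigma<2^k$, of dimension $O(k^3)$ and squared norm at most $2k$, such that $E(\sigma,\tau)=\langle f_\sigma,g_\tau\rangle$ satisfies
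$$|E(\sigma,\tau)-\operatorname{sgn}(\sigma-\tau)|\le\tfrac14,$$
where $\operatorname{sgn}0=0$.

The proof is a random projection and appears in Appendix A.

**Theorem 11 (Many digits).** For all integers $k,J\ge1$ there is a matrix $H$, indexed by $0\le s,t<2^{kJ}$, such that
$$H(s,t)\ge1\ \text{ for }s\ge t,\qquad H(s,t)\le-1\ \text{ for }s<t,$$
and $H$ has a $(Ck^3,\ Ck2^{10J})$-factorization.

*Proof.* **Construction.** Write $s$ in base $2^k$ as $s_0s_1\cdots s_{J-1}$, with the most significant digit first. Let $\rho=1/32$ and define
$$X(s)=\sum_i\rho^if_{s_i},\qquad W(t)=\sum_j\rho^jg_{t_j},$$
$$\varphi(s)=\sum_{j\le i}\rho^{i+j}E(s_i,s_j),\qquad \psi(t)=\sum_{j>i}\rho^{i+j}E(t_i,t_j).$$
Put $F(s,t)=\langle X(s),W(t)\rangle-\varphi(s)-\psi(t)$. Expanding gives
$$F(s,t)=\sum_{j\le i}\rho^{i+j}\big[E(s_i,t_j)-E(s_i,s_j)\big]+\sum_{j>i}\rho^{i+j}\big[E(s_i,t_j)-E(t_i,t_j)\big].$$

**Signs.** If $s=t$, every bracket vanishes. Otherwise let $m$ be the first position where the digits differ. Every bracket with $\min\{i,j\}<m$ vanishes: in the first sum $t_j=s_j$, and in the second $s_i=t_i$.

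The bracket at $(m,m)$ is within $1/2$ of $\operatorname{sgn}(s-t)$. Every bracket has absolute value at most $5/2$, so the remaining terms have total absolute value at most
$$\tfrac52\rho^{2m}\big((1-\rho)^{-2}-1\big)<\tfrac14\rho^{2m}.$$
It follows that $\operatorname{sgn}(s-t)F(s,t)\ge\rho^{2m}/4\ge2^{8-10J}$. Thus $H=2^{10J}F+1$ satisfies the required inequalities.

**Factorization.** We have
$$H(s,t)=2^{10J}\Big\langle\big(X(s),\varphi(s),1\big),\ \big(W(t),-1,2^{-10J}-\psi(t)\big)\Big\rangle.$$
Here $\|X(s)\|$ and $\|W(t)\|$ are $O(\sqrt k)$, and $|\varphi(s)|,|\psi(t)|\le2$. ∎

**Thresholds of large-margin halfspaces.** The longest path that embeds in $\mathbb R^d$ with margin $\gamma$ is the threshold dimension of $\gamma$-margin halfspaces. For $d\ge C$ and $\gamma\le1/d$, Theorems 9 and 11 place this quantity between $(1/\gamma)^{cd^{1/3}}$ and $(1/\gamma)^{C\sqrt d}$. Points on a line give only order $1/\gamma$, and packing gives only $(1/\gamma)^{O(d)}$.

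## 5 Achievability and Optimality

We divide the tree according to subtree size and decide ancestry by three tests. The first two vanish exactly when the next test is needed, so a weighted sum combines them.

**Theorem 12 (Achievability).** For every tree $T$ and every admissible $\gamma$, we have $d(T,\gamma)\le Cab^2$.

*Proof.* Fix an integer $J\ge1$, to be chosen at the end, and put
$$q=2^J,\qquad K=\lfloor\log_qn\rfloor,\qquad k=\lceil\log_qh\rceil,\qquad p=\min\{h,K+1\}.$$
Note that $1\le k\le K+1$.

**Decomposition.** A node has *level* $i\in\{0,\dots,K\}$ if the number of nodes in its subtree lies in $(nq^{-i-1},nq^{-i}]$. Levels are nondecreasing away from the root. A *cluster* is a connected component of the nodes of one level. The clusters form a rooted tree. A root path meets at most one cluster of each level, and at most $p$ clusters in total.

Counting disjoint subtrees gives two bounds:

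- A cluster, viewed as a tree, has fewer than $q$ leaves.
- A cluster of level $i$ has at most $q^{\ell+1}\le q^{2\ell}$ child clusters of level $i+\ell$, for each $\ell\ge1$.

In the three tests below, $x$ is a document of level $i$ and $y$ is a query.

**First test: does the root path of $y$ meet the cluster of $x$?** Give each level two code coordinates and one indicator coordinate. By comparing volumes, a maximal $(1/q)$-separated subset of the unit ball of $\mathbb R^{2\ell}$ has at least $q^{2\ell}$ points. For each cluster of level $j$, assign distinct points of this set to its child clusters of level $j+\ell$. Place these codewords in the code coordinates of levels $j+1,\dots,j+\ell$.

For a cluster $D$, consider the chain of clusters from the root cluster to $D$. Let $Z(D)$ contain all codewords on this chain, together with a $1$ in the indicator coordinate of each level on the chain. The codewords have disjoint supports, so $\|Z(D)\|^2\le2p$. If $D'$ descends from $D$, then $Z(D)$ is the restriction of $Z(D')$ to the levels up to that of $D$.

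Distinct clusters of the same level have vectors at distance at least $1/q$. Indeed, if their chains visit different sets of levels, an indicator differs. Otherwise, the first differing clusters on the two chains have the same parent and the same level, so their codewords are separated.

Write $Z(y)$ for the vector of the cluster of $y$. If the root path of $y$ meets a cluster $D_j(y)$ of level $j$, set $\chi_j(y)=1$ and $N_j(y)=\|Z(D_j(y))\|^2$. Otherwise set both to zero. Define
$$P(y,x)=q^2\Big[N_i(y)-2\langle Z(y),Z(x)\rangle+\|Z(x)\|^2+5p\big(1-\chi_i(y)\big)\Big].$$
If $\chi_i(y)=1$, this equals $q^2\|Z(D_i(y))-Z(x)\|^2$. If $\chi_i(y)=0$, it is at least $q^2(5p-4p)\ge1$. Thus $P=0$ when the root path of $y$ meets the cluster of $x$, and $P\ge1$ otherwise.

With $e_i$ denoting a standard basis vector, $P(y,x)$ is the inner product of
$$\Big(Z(y),\ \big(N_j(y)-5p\chi_j(y)\big)_{j=0}^K,\ 1\Big)\quad\text{and}\quad q^2\Big(-2Z(x),\ e_i,\ \|Z(x)\|^2+5p\Big).$$
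At most $p$ entries of the middle query block are nonzero. So $P$ has an $(O(K+1),M_P)$-factorization with $M_P=Cp^3q^2$.

**Second test: which branch of the cluster does it follow?** In each cluster, whenever a node has at least two children in the cluster, delete the edges to those children. This leaves fewer than $2q$ downward paths, which we call *segments*. They form a tree, and we number them in preorder within each cluster.

Let $\sigma$ be the number of the segment of $x$. That segment and its descendants have numbers $\sigma,\dots,\tau$ for some $\tau$. Let $\sigma_j(y)$ be the segment number of the last level-$j$ node on the root path of $y$, or zero if there is no such node. Define
$$Q(y,x)=\big(\sigma_i(y)-\sigma\big)\big(2\tau+1-2\sigma_i(y)\big).$$
When $P=0$ there are three cases:

- If $\sigma<\sigma_i(y)\le\tau$, then $x\preceq y$ and $Q\ge1$.
- If $\sigma_i(y)\notin[\sigma,\tau]$, then $x\not\preceq y$ and $Q\le-1$.
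- If $\sigma_i(y)=\sigma$, then $Q=0$.

The query features $1$, $\sigma_j(y)$ and $\sigma_j(y)^2$ give an $(O(K+1),M_Q)$-factorization of $Q$ with $M_Q=Cpq^4$.

**Third test: how far along the segment does it go?** A node of level $j$ belongs to *band* $\lfloor j/k\rfloor$. A connected component of one band has fewer than $q^k$ leaves, and hence at most $hq^k\le2^{2kJ}$ nodes. Number each such component in preorder, starting from zero. At each node, visit the children in its own cluster after all other children. Call this numbering $r$.

Let $z'$ be the last node of the root path of $y$ in the band of $x$. With $H$ from Theorem 11 for parameters $(2k,J)$, define
$$R(y,x)=H\big(r(z'),r(x)\big),$$
and set $R(y,x)=0$ if there is no such node.

Suppose that $P=Q=0$. Then the last level-$i$ node $z$ on the root path of $y$ lies in the segment of $x$. Moreover, $z'$ either equals $z$ or lies in the subtree of a child of $z$ outside the cluster.

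- If $x\preceq z$, then $x\preceq y$ and $r(z')\ge r(x)$. Hence $R\ge1$.
- Otherwise $z$ is a proper ancestor of $x$, and $x\not\preceq y$. The node $x$ lies in the subtree of a child of $z$ inside the cluster, so our preorder gives $r(z')<r(x)$. Hence $R\le-1$.

To factor $R$, give each band its own coordinates. A query uses at most $p$ bands, and a document uses one. The dimension is $O((K/k+1)k^3)=O((K+1)k^2)$, and the product of norms is at most $M_R=Cpkq^{10}$.

**Combining the tests.** Set
$$F=R+(M_R+1)\,Q-(M_R+1)(M_Q+1)\,P.$$
Recall that $|R|\le M_R$ and $|Q|\le M_Q$ everywhere. If $P\ge1$, then $F\le-1$. If $P=0$ and $Q\ne0$, then $F$ has the sign of $Q$ and $|F|\ge1$. If $P=Q=0$, then $F=R$. In every case, $F\ge1$ when $x\preceq y$ and $F\le-1$ otherwise.

The matrix $F$ has an $(O((K+1)k^2),M)$-factorization with $M\le Cp^5kq^{16}$.

**Choice of parameters.** Let $J=\lfloor\log(1/\gamma)/32\rfloor$. For small $c_0$ we have $J\ge\log(1/\gamma)/64\ge1$, and $q^{16}\le\gamma^{-1/2}$. Both $p$ and $k$ are at most $2\min\{h,\log n\}$. Admissibility therefore gives $Cp^5k\le\gamma^{-1/2}$, so $M\le1/\gamma$. Finally, $K+1=O(a)$ and $k=O(b)$. ∎

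**Corollary 13 (Rates).** For every tree and every admissible margin,
$$c\,(a+b^2)\le d(T,\gamma)\le C\,ab^2.$$
In particular:

1. If $h\le\gamma^{-B}$ for a fixed $B$, then $d(T,\gamma)=\Theta_B\big(1+\log n/\log(1/\gamma)\big)$.
2. A path exceeds the packing bound by a factor $\Omega(b)$. The height condition in item 1 therefore cannot be replaced by any superpolynomial bound.
3. Fix $\varepsilon\in(0,1)$, let $\gamma=n^{-\varepsilon}$, and let $n$ be large. Every tree has $d(T,\gamma)=O(\varepsilon^{-3})$. Trees with $h\le n^\varepsilon$ have $d(T,\gamma)=\Theta(\varepsilon^{-1})$, and the path has $d(T,\gamma)=\Omega(\varepsilon^{-2})$.

*Proof.* Combine Lemma 3, Theorem 9, Theorem 12 and the bound $d\ge1$. In item 1 we have $b\le1+B$. In item 2 we have $a=b$. In item 3 the margin is admissible for large $n$, and $b\le a=1+1/\varepsilon$. ∎

**Finite precision.** Suppose that coordinates are integers of magnitude at most $2^\beta$, where $C\log\log n\le\beta\le\log n$. The complete binary tree then needs $\Theta(\log n)$ bits per vector, whatever the value of $\beta$. A path needs $\Omega(\log^2n/\beta)$ bits per vector. For deep hierarchies, shortening the coordinates thus increases the total storage required. Appendix B gives the calculation.

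## 6 Discussion

### 6.1 Related Work

**Retrieval embeddings.** You et al. (2025) studied dual encoders for hierarchical retrieval. Gokhale et al. (2026) obtained dimension $3$ for trees and $O(t\log n)$ for treewidth $t$. Bangachev et al. (2026), improving on Ben-David et al. (2002), bounded the dimension needed for a nearly optimal margin. Constructions for arbitrary relevant sets of size $h$ also apply to trees, but they need $\Omega(h)$ dimensions when $h\le n/2$. Lemma 3 is the usual volume argument. Rawal and Vishwanath (2026) apply that argument to Lipschitz predictors on embedded trees.

**The comparison matrix.** Forster et al. (2003) showed that the best margin of a path in unrestricted dimension is $\Theta(1/\log h)$. Lemma 5 is the classical estimate behind bounds of this type. For approximating the comparison matrix with constant entrywise error, the best rank bounds we know of are $\Omega(\log^2h)$ and $O(\log^3h)$ (Alon et al., 2013; Kashin et al., 2018). The upper bound is Lemma 10.

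If the magnitudes of the entries may range over $[1,\alpha]$, the usual factorization-norm argument (Lee and Shraibman, 2009) gives only rank $\Omega(\log^2h/\alpha^2)$. With $\alpha=1/\gamma$ this is vacuous at every feasible margin. Theorem 9 replaces $\alpha$ in the denominator by $\log(2\alpha)$.

**Techniques.** The rounding in Lemma 6 comes from the proof by Rothvoss (2014) of a theorem of Lovett (2016). Lemma 7 adapts the passage from sparse pairs of sets to sparse induced subgraphs (Erdős and Hajnal, 1989; Fox and Sudakov, 2008).

Reusing coordinates across geometric scales goes back to Assouad (1983). The two correcting coordinates in Theorem 11 resemble the area coordinate of the Heisenberg group, where ordered curves can have unexpected Hausdorff dimension (Antonelli and Young, 2024). Decomposition by subtree size and preorder interval labels are standard (Sleator and Tarjan, 1983; Kannan et al., 1992).

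### 6.2 Summary

At admissible margins, hierarchical retrieval attains the packing bound on every tree whose height is polynomial in the inverse margin. Beyond that height, a single chain can force a larger dimension. At margin $n^{-\varepsilon}$, a dimension depending only on $\varepsilon$ suffices for all trees.

We do not determine the exponent for the deepest trees, which lies between $2$ and $3$. This gap is tied to the one for approximate rank. A smaller exponent in Lemma 10 would carry over to Theorem 11. A larger exponent in Theorem 9, valid at inverse-polylogarithmic margins, would improve the $\Omega(\log^2h)$ bound on approximate rank.

## Appendix A. Standard Estimates

**Proof of Lemma 10.** Identify the symbols with strings of $k$ bits, and use one coordinate for each nonempty string of length at most $k$. Let $f_\sigma$ be the indicator vector of the prefixes of $\sigma$, and let
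$$g_\tau=\sum_{j=1}^k(1-2\tau_j)\,e_{\tau_1\cdots\tau_{j-1}(1-\tau_j)}.$$
Both vectors have squared norm $k$. Their supports are disjoint if $\sigma=\tau$, and otherwise meet only at the first differing bit. Hence $\langle f_\sigma,g_\tau\rangle=\operatorname{sgn}(\sigma-\tau)$.

The lemma of Johnson and Lindenstrauss (1984), in its inner-product form, says the following. For any $N\ge2$ vectors and $\eta\in(0,1/2)$, there is a linear map into dimension $O(\eta^{-2}\log N)$ that changes each inner product $\langle f,g\rangle$ among them, including $f=g$, by at most $\eta\|f\|\|g\|$. Apply it with $N=2^{k+1}$ and $\eta=1/(4k)$. ∎

**The margin of the complete binary tree.** Walk from the root to a random leaf $y$. At step $j$, let $w_j$ be the document vector of the left child minus that of the right child. Let $\epsilon_j=1$ if the walk goes left and $\epsilon_j=-1$ otherwise. Then
$$\Big\langle u_y,\sum_j\epsilon_jw_j\Big\rangle\ge2\gamma(h-1).$$
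The summands are martingale differences of norm at most $2$, so $\mathbb E\|\sum_j\epsilon_jw_j\|^2\le4(h-1)$. Therefore $\gamma\le1/\sqrt{h-1}$.

## Appendix B. Finite Precision

Consider vectors in $\mathbb Z^d\cap[-2^\beta,2^\beta]^d$ whose inner products are positive on relevant pairs and negative on the others. Normalizing them gives margin at least $1/(d4^\beta)$.

For the path, Theorem 9 then gives $\log n\le C\sqrt d\,(\beta+\log d)$. If $d\le\log^2n$, then $\log d=O(\beta)$, so $d=\Omega(\log^2n/\beta^2)$. If $d>\log^2n$, the same bound holds trivially.

For the complete binary tree, take $\gamma=2^{-\beta/2}$. When $C\log\log n\le\beta\le\log n$, this margin is admissible and $h\le1/\gamma$. Theorem 12 gives $d=O(\log n/\beta)$. Rounding coordinates to multiples of $2^{-\beta}$ changes each score by at most $3\sqrt d\,2^{-\beta}<\gamma$, so $O(\log n)$ bits per vector suffice. At least $\log n$ bits are necessary, because the $n$ query vectors are distinct.
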